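\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\chid}{\chi_{\mathrm{d}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title[Heavy ball momentum and volume sampling]{Heavy ball momentum in block Kaczmarz with volume sampling: The best mean-square rate up to a constant factor}
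\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heavy ball momentum accelerates the expected iterates of the randomized block Kaczmarz method with volume sampling, but the known bound on the mean-square error only gets worse when momentum is added. We determine, up to absolute constant factors, the best mean-square rate that a constant step size and a constant momentum parameter can achieve on any given consistent linear system. The formula holds whenever the blocks are independent and identically distributed, and more generally for stochastic heavy ball on least-squares problems with an exact solution. It follows from an exact convergence criterion. For volume sampling, let $\mu_s$ be the rate guaranteed by blocks of $s$ rows without momentum. We prove that on every matrix the best rate with momentum lies between $\mu_s$ and $42\sqrt{\mu_s\mu_{2s}}$. Matrices with orthogonal rows attain the lower end. Sufficiently tall random matrices with suitable singular values attain the upper end up to an absolute constant, and on them the gain from momentum can be arbitrarily large.
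\end{abstract}

\maketitle

\section{Introduction}

Consider a consistent linear system $Ax=b$, where $A\in\R^{m\times n}$ has rank $r$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. The randomized Kaczmarz method \cite{SV} projects the current iterate onto one random equation, and its block version \cite{NT} projects onto several. With Polyak's heavy ball momentum \cite{Pol}, the block method starts from $x^1=x^0$ and iterates
\begin{equation}\label{eq:method}
x^{k+1}=x^k-\omega A_{\cS_k}^\dagger(A_{\cS_k}x^k-b_{\cS_k})+\beta(x^k-x^{k-1}).
\end{equation}
Here $\omega>0$ and $\beta\ge0$ are constants, and $\cS_1,\cS_2,\dots$ are independent, identically distributed sets of rows. The target is the solution $x_*$ nearest to $x^0$.

Xiang, Xie and Zhang \cite{XXZ} draw the blocks by volume sampling \cite{DRVW}, in which a set $\cS$ of $s$ rows has probability proportional to $\det(A_\cS A_\cS^\top)$. Put $\rho_{A,s}=\sigma_r^2/(\sigma_s^2+\dots+\sigma_r^2)$. Without momentum, they show that each step reduces $\E\|x^k-x_*\|_2^2$ by the factor $1-\rho_{A,s}$. With momentum they prove two results. The first bounds the mean-square error, but it requires $\beta<\rho_{A,s}/4$ and is weaker than the bound for $\beta=0$. The second gives a rate of order $\sqrt{\rho_{A,s}}$, but only for $\|\E[x^k-x_*]\|_2$, which can tend to zero while the actual error grows. The same gap appears in the general theory of Loizou and Richt\'arik \cite{LR} and in later work such as \cite{HX}. This leaves open how much momentum can really gain on a given matrix.

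To state the answer, define the convergence factor and the best rate by
\begin{equation}\label{eq:R}
R(\omega,\beta)=\limsup_{k\to\infty}\Big(\max_{\|x^0-x_*\|_2=1}\E\|x^k-x_*\|_2^2\Big)^{1/k},
\qquad
\eps_*=1-\inf_{\omega>0,\ \beta\ge0}R(\omega,\beta).
\end{equation}
Regard $P=A_\cS^\dagger A_\cS$ as an operator on $\Range(A^\top)$. Assume that its mean $W=\E P$ is positive definite, as it is for volume sampling, and let $\mu$ and $L$ be the smallest and largest eigenvalues of $W$. The relevant measure of the sampling noise turns out to be
\begin{equation}\label{eq:chi}
\chi=\max_{X=X^\top\ne0}\ \frac{\E\tr\big[X(P-W)X(P-W)\big]}{\tr(XWX)+\mu^{-1}\|WX-XW\|_F^2}.
\end{equation}
This number depends only on the first two moments of $P$. It does not involve $\omega$ or $\beta$.

\subsection{Our contributions}
All results concern the mean-square error, with constant parameters and independent, identically distributed blocks.

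\begin{itemize}
\item[1.] We give a necessary and sufficient condition for $R(\omega,\beta)<t$ (Theorem \ref{thm:exact}). From it we derive our main result (Theorem \ref{thm:main}): for every matrix and every block distribution with $W\succ0$,
\[
\frac18\min\Big\{\frac\mu\chi,\sqrt{\frac\mu L}\Big\}\ \le\ \eps_*\ \le\ 8\min\Big\{\frac\mu\chi,\sqrt{\frac\mu L}\Big\}.
\]
Explicit parameters attain the lower bound. The theorem holds for any random symmetric $P$ with finite second moments and positive definite mean, so it also covers minibatch stochastic gradients.

\item[2.] For volume sampling with $s<r$, write $\mu_s$ for $\mu$, and set $\mu_\ell=1$ for $\ell\ge r$. One has $\rho_{A,s}\le\mu_s\le s\rho_{A,s}$. We prove that every matrix satisfies
\[
\mu_s\le\eps_*\le42\sqrt{\mu_s\mu_{2s}}
\]
(Theorem \ref{thm:limit}). Up to a constant, momentum therefore gains at most the square root of what doubling the block size gains. A rate of order $\sqrt{\mu_s}$ is possible only when blocks of $2s$ rows already give a rate of order one.

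\item[3.] We prove that momentum does accelerate the mean-square error when the leading $s$ singular values dominate the others, the left singular vectors are random, and $m$ is large (Theorem \ref{thm:gap}). For fixed $s$, the gain has the best order that these singular values allow.

\item[4.] For large blocks we find an asymptotic lower bound on $\chi$ that depends only on the singular values and $s$. Random matrices attain it when $m\to\infty$ and then $r\to\infty$, provided that the condition number stays bounded and $s/r$ stays away from $0$ and $1$ (Theorem \ref{thm:law}). It follows that the upper bound in item 2 is sharp up to an absolute constant.
\end{itemize}

\subsection{Related work}
Kidambi, Netrapalli, Jain and Kakade \cite{KNJK} constructed a least-squares instance on which stochastic heavy ball does not improve on stochastic gradient descent. Lee, Cheng, Paquette and Paquette \cite{LCPP} analyzed a high-dimensional model with orthogonally invariant data. Morwani, Meterez, Nair and Kakade \cite{MMNK} obtained limits on the rate, as a function of the batch size, for Gaussian data. Bollapragada, Chen and Ward \cite{BCW} and Garg and Derezi\'nski \cite{GD} proved convergence guarantees in which minibatches make momentum effective. Theorem \ref{thm:main} differs from these results in giving matching upper and lower bounds for each individual distribution. We are not aware of an earlier result of this kind.

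The reduction of mean-square stability to the gain of a noise feedback loop is classical in control theory \cite{WB,BF}. Velikanov, Kuznedelev and Yarotsky \cite{VKY} used generating functions to study momentum under a structural assumption on the noise. The case $\beta=0$, $t=1$ of Theorem \ref{thm:exact} is the stability threshold of Mulayoff and Michaeli \cite{MM}. The additional observation here is that momentum enters the criterion through the commutator $WX-XW$, and that this term can be compared across all parameter values.

Schemes of Nesterov type have accelerated mean-square guarantees \cite{LW,GHRS,DNRY}. They are not of the form \eqref{eq:method}, and our limits on the rate do not apply to them.

For volume sampling, we use the formula for $W$ from \cite{XXZ}, which builds on \cite{RK}. Our second-moment identity is a consequence of the Cauchy--Binet formula and is related to the mean projection theorem of Kassel and L\'evy \cite{KL}. We also use a counting argument of Guruswami and Sinop \cite{GS} and H\'ajek's approximation of joint inclusion probabilities \cite{Haj}.

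\subsection{Organization}
Section \ref{sec:prelim} collects notation and lemmas. Section \ref{sec:rate} proves the criterion and the main theorem. Section \ref{sec:limits} bounds the gain from momentum, and Section \ref{sec:acc} shows when these bounds are attained. Section \ref{sec:end} concludes. The lemmas are proved in the appendix.

\section{Basic definitions and preliminaries}\label{sec:prelim}

\subsection{Basic definitions}
The errors $z^k=x^k-x_*$ of \eqref{eq:method} stay in $\Range(A^\top)$, which we identify with $\R^r$. They satisfy
\begin{equation}\label{eq:model}
z^{k+1}=z^k-\omega P_kz^k+\beta(z^k-z^{k-1}),\qquad z^1=z^0 .
\end{equation}
Unless more is stated, we assume only that the $P_k$ are independent copies of a symmetric random matrix $P$ with $\E\|P\|_F^2<\infty$ and $W=\E P\succ0$. The definitions \eqref{eq:R} and \eqref{eq:chi} apply in this generality, and we read $\mu/0$ as $\infty$. We work in an orthonormal basis in which $W=\diag(w_1,\dots,w_r)$, with $L=w_1\ge\dots\ge w_r=\mu$.

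Symmetric matrices carry the inner product $\langle X,Y\rangle=\tr(XY)$. A linear map on them is \emph{order preserving} if it sends positive semidefinite matrices to positive semidefinite matrices. The noise operator
\[
\cN(X)=\E\big[(P-W)X(P-W)\big]
\]
is self-adjoint and order preserving. The numerator in \eqref{eq:chi} is $\langle X,\cN(X)\rangle$, and the denominator is
\begin{equation}\label{eq:den}
\sum_{i,j}\Big(\frac{w_i+w_j}2+\frac{(w_i-w_j)^2}\mu\Big)X_{ij}^2 .
\end{equation}
Put $n_{ij}=\E[(P-W)_{ij}^2]$. Restricting \eqref{eq:chi} to diagonal $X$ gives
\[
\chid=\max_{y\ne0}\frac{\sum_{i,j}n_{ij}y_iy_j}{\sum_iw_iy_i^2}=\|K\|_2\le\chi,
\qquad K_{ij}=\frac{n_{ij}}{\sqrt{w_iw_j}} .
\]
The maximum equals $\|K\|_2$ because $K$ is symmetric with nonnegative entries. We call $P$ \emph{sign symmetric} if conjugation by any diagonal matrix with entries $\pm1$ preserves its law.

For $t>\beta$ define
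\begin{equation}\label{eq:Q}
Q_t(a,a')=\frac{t-\beta}{t+\beta}\Big[\frac{(1+\beta)(a+a')}\omega-aa'-\frac{(1-t)(t-\beta^2)}{t\omega^2}\Big]+\frac{\beta t}{t^2-\beta^2}(a-a')^2 .
\end{equation}

For volume sampling we always assume $1\le s<r$ and use the right singular vectors as the basis. Put $\lambda_i=\sigma_i^2$, $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $\tau_k=\sum_{i>k}\lambda_i$. We write $e_\ell$ for the $\ell$-th elementary symmetric polynomial, $\lambda_{-i}$ for $\lambda$ without its $i$-th entry, and $[r]=\{1,\dots,r\}$. Let $\cT$ be a random $s$-subset of $[r]$ with probability proportional to $\prod_{i\in\cT}\lambda_i$, and put
\[
c_{ij}=\Pp(i\in\cT)\,\Pp(j\in\cT)-\Pp(i,j\in\cT),\qquad i\ne j .
\]

By a \emph{random matrix with spectrum $\lambda$} we mean $A=U\Lambda^{1/2}V^\top$, where $V\in\R^{n\times r}$ has orthonormal columns and $U$ is uniformly distributed among $m\times r$ matrices with orthonormal columns. The numbers $\chi$ and $\eps_*$ refer to volume sampling from the realized matrix.

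\subsection{Some useful lemmas}
The first three lemmas concern the general recursion \eqref{eq:model}.

\begin{lemma}\label{lem:cone}
Let $\cG$ be an order preserving map that is self-adjoint and positive definite. The spectral radius of $\cG\cN$ equals
\[
\max_{X\ne0}\frac{\langle X,\cN(X)\rangle}{\langle X,\cG^{-1}(X)\rangle},
\]
and it is also the operator norm of $\cG\cN$ for the norm $\langle X,\cG^{-1}(X)\rangle^{1/2}$. It is at most $c$ if $\cG\cN(Y)\preceq cY$ for some $Y\succ0$.
\end{lemma}

\begin{lemma}\label{lem:test}
If $\cN(Y)\preceq cWY$ for some diagonal $Y\succ0$, then $\chi\le c$. If $P$ is sign symmetric, then $\cN(\diag y)$ is diagonal with entries $\sum_jn_{ij}y_j$, and $\chi=\chid$.
\end{lemma}

\begin{lemma}\label{lem:scalar}
Define $h_{-1}=0$, $h_0=1$ and $h_{k+1}(a)=(1+\beta-\omega a)h_k(a)-\beta h_{k-1}(a)$. Let $t>0$. Both roots of $\zeta^2-(1+\beta-\omega a)\zeta+\beta$ have modulus less than $\sqrt t$ if and only if
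\begin{equation}\label{eq:roots}
t>\beta\quad\text{and}\quad|1+\beta-\omega a|<\sqrt t+\beta/\sqrt t .
\end{equation}
For $t>\beta$, the second inequality is equivalent to $Q_t(a,a)>0$. If $a$ and $a'$ both satisfy \eqref{eq:roots}, then
\[
\omega^2\sum_{k\ge0}t^{-k-1}h_k(a)h_k(a')=\frac1{Q_t(a,a')}>0 .
\]
\end{lemma}

The remaining lemmas concern volume sampling. Part (ii) of the next one splits the noise into a term fixed by the singular values and a nonnegative term that depends on the left singular vectors.

\begin{lemma}\label{lem:vs}
The following hold for volume sampling from any matrix.
\begin{itemize}
\item[(i)] $w_i=\Pp(i\in\cT)=\lambda_ie_{s-1}(\lambda_{-i})/e_s(\lambda)$. These numbers are nonincreasing in $i$ and sum to $s$.
\item[(ii)] For all $y\in\R^r$, \ $\sum_{i,j}n_{ij}y_iy_j=\sum_{i\ne j}c_{ij}y_iy_j+\Var\big(\sum_iy_iP_{ii}\big)$.
\item[(iii)] For integers $0\le k<\ell<r$,
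\[
\frac1{\mu_\ell}\le1+\frac{\tau_k}{(\ell-k)\lambda_r}
\qquad\text{and}\qquad
\mu_\ell\le\frac{\lambda_re_{\ell-1}(\lambda)}{e_\ell(\lambda)}\le\frac{\ell\lambda_r}{\tau_{\ell-1}} .
\]
\end{itemize}
\end{lemma}

\begin{lemma}[H\'ajek \cite{Haj}]\label{lem:hajek}
Put $d_i=w_i(1-w_i)$ and $D=\sum_id_i$. Then $c_{ij}\ge0$. Moreover $c_{ij}=(1+o(1))\,d_id_j/D$ as $D\to\infty$, uniformly in $r$, $s$, $\lambda$ and $i\ne j$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $Z\in\R^{r\times s}$ have density proportional to $\det(Z^\top\Lambda Z)$ with respect to the standard Gaussian law. Let $P^\infty$ be the orthogonal projector onto $\Range(\Lambda^{1/2}Z)$, and let $\chi_\infty$ be the value of \eqref{eq:chi} for $P^\infty$.
\begin{itemize}
\item[(i)] $P^\infty$ is sign symmetric. For a random matrix with fixed spectrum $\lambda$, the first two moments of $P$ converge in probability to those of $P^\infty$ as $m\to\infty$, and $\chi\to\chi_\infty$ in probability.
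\item[(ii)] If $r\ge3$ and $\lambda_1/\lambda_r\le\kappa$, then $\Var(\sum_iy_iP^\infty_{ii})\le C_\kappa\|y\|_2^2/r$ for all $y$, where $C_\kappa$ depends only on $\kappa$.
\end{itemize}
\end{lemma}

\section{The mean-square rate of heavy ball momentum}\label{sec:rate}

\subsection{An exact convergence criterion}

\begin{theorem}\label{thm:exact}
Let $\omega>0$, $\beta\ge0$ and $t>0$. The recursion \eqref{eq:model} has $R(\omega,\beta)<t$ if and only if $t>\beta$ and
\begin{equation}\label{eq:crit}
\langle X,\cN(X)\rangle<\sum_{i,j}Q_t(w_i,w_j)X_{ij}^2\qquad\text{for all symmetric }X\ne0 .
\end{equation}
In particular, $R(\omega,\beta)<1$ if and only if $\beta<1$ and, for all symmetric $X\ne0$,
\begin{equation}\label{eq:stab}
\begin{split}
\langle X,\cN(X)\rangle&+\frac{1-\beta}{1+\beta}\tr(XWXW)\\
&<\frac{2(1-\beta)}\omega\tr(XWX)+\frac\beta{1-\beta^2}\|WX-XW\|_F^2 .
\end{split}
\end{equation}
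\end{theorem}

\begin{proof}
Write $\bar z^k=\E z^k$ and $C_k=\E[z^k(z^k)^\top]$. Treating $-\omega(P_k-W)z^k$ as a forcing term in \eqref{eq:model}, we get for $k\ge1$
\[
z^k=\bar z^k-\omega\sum_{j=1}^{k-1}h_{k-1-j}(W)(P_j-W)z^j,
\qquad
\bar z^k=\big(h_{k-1}(W)-\beta h_{k-2}(W)\big)z^0 .
\]
The vectors $(P_j-W)z^j$ are martingale differences with second moments $\cN(C_j)$. Hence
\begin{equation}\label{eq:renewal}
C_k=\bar z^k(\bar z^k)^\top+\omega^2\sum_{j=1}^{k-1}h_{k-1-j}(W)\,\cN(C_j)\,h_{k-1-j}(W).
\end{equation}
Whenever every $w_i$ satisfies \eqref{eq:roots}, the series
\[
Y_0=\sum_{k\ge1}t^{-k}\bar z^k(\bar z^k)^\top,
\qquad
\cG(X)=\omega^2\sum_{k\ge0}t^{-k-1}h_k(W)Xh_k(W)
\]
converge. The map $\cG$ is order preserving, and Lemma \ref{lem:scalar} gives $\cG(X)_{ij}=X_{ij}/Q_t(w_i,w_j)$ with positive denominators. By Lemma \ref{lem:cone}, condition \eqref{eq:crit} then says exactly that $\cG\cN$ has spectral radius less than one.

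Suppose that $t>\beta$ and \eqref{eq:crit} holds. Taking $X$ with a single nonzero diagonal entry gives $Q_t(w_i,w_i)>n_{ii}\ge0$, so every $w_i$ satisfies \eqref{eq:roots}. By \eqref{eq:renewal}, the partial sums $Y^{(k)}=\sum_{j=1}^kt^{-j}C_j$ satisfy $Y^{(k)}\preceq Y_0+\cG\cN(Y^{(k-1)})$. Induction gives
\begin{equation}\label{eq:neumann}
\sum_{k\ge1}t^{-k}C_k\preceq\sum_{j\ge0}(\cG\cN)^j(Y_0),
\end{equation}
and the right side converges. Thus $R(\omega,\beta)\le t$. The hypotheses remain true when $t$ is decreased slightly, so $R(\omega,\beta)<t$.

Conversely, suppose that $R(\omega,\beta)<t$. Then $Y=\sum_{k\ge1}t^{-k}C_k$ converges for every $z^0$. Start from the $i$-th basis vector, and let $\zeta_1,\zeta_2$ be the roots in Lemma \ref{lem:scalar} for $a=w_i$. Neither equals $1$, since $\omega w_i>0$. We have
\[
\bar z_i^{k+1}-\zeta_2\bar z_i^k=(1-\zeta_2)\zeta_1^k ,
\]
and $t^{-k/2}\bar z_i^k\to0$. Therefore $|\zeta_1|<\sqrt t$, and likewise $|\zeta_2|<\sqrt t$. So every $w_i$ satisfies \eqref{eq:roots}, and summing \eqref{eq:renewal} gives $Y=Y_0+\cG\cN(Y)$. Add this identity over all $r$ basis vectors as starting points. The summed matrices satisfy $Y\succeq Y_0\succeq t^{-1}I$, so $\cG\cN(Y)\preceq cY$ for some $c<1$. Lemma \ref{lem:cone} now gives \eqref{eq:crit}.

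Setting $t=1$ in \eqref{eq:Q} turns \eqref{eq:crit} into \eqref{eq:stab}.
\end{proof}

\subsection{The best rate}

\begin{theorem}\label{thm:main}
For the recursion \eqref{eq:model}, put $\Phi=\min\{\mu/\chi,\sqrt{\mu/L}\}$. Then
\[
\Phi/8\le\eps_*\le8\Phi .
\]
Moreover, for any $0<\eps\le\Phi/8$, the parameters $\beta=1-2\eps$ and $\omega=4\eps^2/\mu$ give
\begin{equation}\label{eq:finite}
\E\|z^k\|_2^2\le\frac{5\sqrt r\,L}{\mu\eps^3}\,(1-\eps)^k\|z^0\|_2^2\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
We begin with the upper bound. Suppose that $R(\omega,\beta)<t=1-\eps$ with $\eps>0$. The proof of Theorem \ref{thm:exact} shows that \eqref{eq:roots} holds for $a=\mu$ and for $a=L$. Since
\[
1+\beta-\sqrt t-\beta/\sqrt t=(1-\sqrt t)(1-\beta/\sqrt t)>0,
\]
we obtain
\begin{equation}\label{eq:necessary}
1-\beta>\eps,\qquad\omega L<4,\qquad\omega\mu>(1-\sqrt t)(1-\beta/\sqrt t)\ge\frac{\eps(1-\beta)}4 .
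\end{equation}
The last step uses $1-\sqrt t\ge\eps/2$ and $1-\beta/\sqrt t\ge1-\sqrt\beta\ge(1-\beta)/2$. It follows that $\eps^2<4\omega\mu<16\mu/L$.

Next, \eqref{eq:stab} holds because $R(\omega,\beta)<1$. Its term $\tr(XWXW)$ is nonnegative, and \eqref{eq:necessary} bounds both coefficients on its right side. Thus
\[
\langle X,\cN(X)\rangle<\frac{8\mu}\eps\tr(XWX)+\frac1{2\eps}\|WX-XW\|_F^2 .
\]
Hence $\chi\le8\mu/\eps$. The two estimates give $\eps\le8\Phi$, and so $\eps_*\le8\Phi$.

For the lower bound it suffices to prove \eqref{eq:finite}. Take the stated parameters and $t=1-\eps$. Then $\eps\le1/8$ and $\omega L\le1/16$. For $a,a'\in[\mu,L]$,
\[
1+\beta\ge\frac74,\qquad\omega aa'\le\frac{a+a'}{32},\qquad
0\le\frac{(1-t)(t-\beta^2)}{t\omega}\le\frac{3\eps^2}\omega\le\frac{3(a+a')}8 .
\]
So the bracket in \eqref{eq:Q} lies between $(a+a')/\omega$ and $2(a+a')/\omega$. In addition,
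\[
\frac\eps2\le\frac{t-\beta}{t+\beta}\le\eps,\qquad\frac1{4\eps}\le\frac{\beta t}{t^2-\beta^2}\le\frac1{2\eps} .
\]
Consequently
\begin{equation}\label{eq:Qbounds}
\frac{\mu^2}{4\eps}\le\frac\mu{4\eps}\Big(\frac{a+a'}2+\frac{(a-a')^2}\mu\Big)\le Q_t(a,a')\le\frac{3L^2}{2\eps} .
\end{equation}
Since $\mu/(4\eps)\ge2\chi$, formula \eqref{eq:den} and Lemma \ref{lem:cone} show that $\cG\cN$ has operator norm at most $1/2$ for the norm $(\sum Q_t(w_i,w_j)X_{ij}^2)^{1/2}$. By the outer bounds in \eqref{eq:Qbounds}, the right side of \eqref{eq:neumann} has Frobenius norm at most $2\sqrt6\,(L/\mu)\|Y_0\|_F$. Taking traces,
\[
t^{-k}\,\E\|z^k\|_2^2\le5\sqrt r\,(L/\mu)\tr Y_0 .
\]
Finally, the formula for $\bar z^k$ and Lemma \ref{lem:scalar} give
\[
\tr Y_0\le\max_i\frac{2(1+\beta^2/t)}{\omega^2Q_t(w_i,w_i)}\,\|z^0\|_2^2\le\frac{16\eps}{\omega^2\mu^2}\|z^0\|_2^2=\eps^{-3}\|z^0\|_2^2 .\qedhere
\]
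\end{proof}

\begin{remark}
Averaging $B$ independent copies of $P$ leaves $W$ unchanged and divides $\chi$ by $B$. The best minibatch rate is therefore of order $\min\{B\mu/\chi,\sqrt{\mu/L}\}$. For every distribution, a batch size of order $1+\chi/\sqrt{\mu L}$ is necessary and sufficient for a rate of order $\sqrt{\mu/L}$.
\end{remark}

\begin{remark}
The commutator in \eqref{eq:chi} cannot be dropped. Let $W$ have eigenvalues $1+i/d$ for $i\in[d]$ and one more eigenvalue $\mu=d^{-2}$. Let $u$ have entries $d^{-1/2}$ on the first $d$ eigenvectors and $0$ on the last. Take $P=W+\xi uu^\top\succeq0$, where $\xi\ge-1$ has mean zero and variance $v\ge1$. By Cauchy--Schwarz and \eqref{eq:den},
\[
\chi\le\frac v{d^2}\sum_{i,j\in[d]}\frac1{1+(i-j)^2}\le\frac{4v}d,
\qquad\text{so}\qquad\eps_*\ge\frac1{32vd} .
\]
Without the commutator, the quotient at $X=uu^\top$ would be at least $v/2$. For $\beta=0$, this $X$ in \eqref{eq:stab} forces $\omega<4/v$, and the rate is at most $2\omega\mu<8/(vd^2)$. In this example, which is not a projection method, momentum gains a factor of order $\sqrt{L/\mu}$ however large the noise is.
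\end{remark}

\section{Limits of acceleration}\label{sec:limits}

\subsection{Arbitrary block distributions}
For a projection method, the identity $P^2=P$ fixes the total noise in each direction. This yields bounds that depend only on $W$.

\begin{theorem}\label{thm:proj}
Suppose that $P$ is always an orthogonal projector, $W\succ0$ and $W\ne I$. Then
\begin{equation}\label{eq:chibounds}
1-L\le\Big(\frac{\sum_iw_i(1-w_i)^2}{\sum_iw_i}\Big)^{1/2}\le\chid\le\chi\le1,
\end{equation}
and the following hold.
\begin{itemize}
\item[(i)] If $\omega<2(1-\beta)$, then $R(\omega,\beta)<1$. If $R(\omega,\beta)<1$, then $\omega<2(1-\beta)/\chid$.
\item[(ii)] $\mu\le\eps_*\le4\mu/\chid$.
\item[(iii)] Without momentum, $1-R(\omega,0)\le4\mu$ for every $\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\cN(I)=W-W^2$, so Lemma \ref{lem:test} gives $\chi\le1$. The diagonal of this identity reads
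\begin{equation}\label{eq:rowsum}
\sum_jn_{ij}=w_i(1-w_i).
\end{equation}
Hence $K$ maps the vector $(\sqrt{w_i})_i$ to $(\sqrt{w_i}(1-w_i))_i$. Since $\chid=\|K\|_2$, this proves \eqref{eq:chibounds}.

(i) The left side of \eqref{eq:stab} is at most
\[
\E\tr(XPXP)=\E\|PXP\|_F^2\le\E\|XP\|_F^2=\tr(XWX),
\]
which gives the first claim. The second follows by restricting \eqref{eq:stab} to diagonal $X$.

(ii) The identity $\E\|(I-P)z\|_2^2=z^\top(I-W)z$ gives $R(1,0)\le1-\mu$. Now let $R(\omega,\beta)<t<1$. Restrict \eqref{eq:crit} to diagonal $X$ and drop the negative terms of \eqref{eq:Q}. Using $(1+\beta)t\le t+\beta$ and then \eqref{eq:necessary}, we get
\[
\chid<\frac{2(1+\beta)(t-\beta)}{(t+\beta)\omega}\le\frac{2(1-\beta/t)}\omega\le\frac{2(1-\beta/\sqrt t)}\omega<\frac{2\mu}{1-\sqrt t}\le\frac{4\mu}{1-t} .
\]

(iii) For $\beta=0$, taking $X=I$ in \eqref{eq:stab} shows that $R(\omega,0)<1$ requires $\omega<2$. The expected iterates then give $R(\omega,0)\ge(1-\omega\mu)^2\ge1-4\mu$.
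\end{proof}

\begin{remark}
For $\omega=1$, every $\beta<1/2$ gives linear convergence in mean square, and no $\beta\ge(1+L)/2$ does. The values of $\beta$ selected in \cite{XXZ} for six SuiteSparse matrices lie between $0.25$ and $0.5$.
\end{remark}

\subsection{Volume sampling}

\begin{theorem}\label{thm:limit}
For volume sampling of $s<r$ rows from any matrix,
\[
\mu_s\le\eps_*\le42\sqrt{\mu_s\mu_{2s}} .
\]
If the rows of $A$ are orthogonal, then $\eps_*=\mu_s$.
\end{theorem}

\begin{proof}
The lower bound is part of Theorem \ref{thm:proj}. If the rows are orthogonal, start with an error along the shortest nonzero row. The iterate does not move until that row is selected, which happens with probability $\mu_s$ at each step. Hence $R(\omega,\beta)\ge1-\mu_s$ for all parameters.

For the upper bound, suppose first that $\mu_{2s}>1/2$. If $L\ge1/2$, Theorem \ref{thm:main} gives $\eps_*\le8\sqrt{2\mu_s}$. If $L<1/2$, Theorem \ref{thm:proj} gives $\eps_*\le8\mu_s$. Both numbers are at most $16\sqrt{\mu_s\mu_{2s}}$.

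Now suppose that $\mu_{2s}\le1/2$, so that $2s<r$. Put $k=\lfloor3s/2\rfloor$. Let $w_i'$ be the numbers $w_i$ for block size $s-1$, with $w_i'=0$ if $s=1$. For $i>k$, Lemma \ref{lem:vs}(i) gives $w_i,w_i'\le s/i<2/3$. Since $e_{s-1}(\lambda_{-i})=(1-w_i')e_{s-1}(\lambda)$, Lemma \ref{lem:vs}(iii) yields
\[
w_i=\lambda_i(1-w_i')\frac{e_{s-1}(\lambda)}{e_s(\lambda)}\ge\frac{\lambda_i\mu_s}{3\lambda_r}\qquad(i>k).
\]
Lemma \ref{lem:vs}(iii) with $\ell=2s$ also gives
\[
\frac{\tau_k}{\lambda_r}\ge\frac s2\Big(\frac1{\mu_{2s}}-1\Big)\ge\frac s{4\mu_{2s}} .
\]
Substituting into \eqref{eq:chibounds},
\[
\chid^2\ge\frac1{9s}\sum_{i>k}w_i\ge\frac{\mu_s\tau_k}{27s\lambda_r}\ge\frac{\mu_s}{108\,\mu_{2s}} .
\]
Theorem \ref{thm:proj}(ii) completes the proof, since $4\sqrt{108}<42$.
\end{proof}

\begin{remark}
Every spectrum is realized by a matrix with orthogonal rows. So no guarantee that depends only on the singular values can improve on the rate $\mu_s$ by using momentum.

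For many spectra, no choice of singular vectors helps much either. If $2s<r$ and $\tau_{\lfloor s/2\rfloor}\le C\tau_{2s-1}$, then Lemma \ref{lem:vs}(iii) gives $\mu_{2s}\le(1+4C)\mu_s$. Momentum then gains at most the factor $42\sqrt{1+4C}$. For $r\ge4s$, this covers singular values that decay like a fixed power, as well as flat spectra with at most $s/2$ large outliers.
\end{remark}

\section{Acceleration on random matrices}\label{sec:acc}

\subsection{A gap after the leading singular values}
Define
\[
\Theta=\Big(\sum_{i>s}\sigma_i^2\Big)^{1/2}\Big(\sum_{i\le s}\sigma_i^{-2}\Big)^{1/2}.
\]
This number is small when the leading $s$ singular values dominate the others.

\begin{theorem}\label{thm:gap}
Fix $\lambda$ and $s<r$ with $\Theta^2\le1/2$, and use volume sampling.
\begin{itemize}
\item[(i)] Every matrix with these singular values has $\eps_*\le10\sqrt s\,\mu_s/\Theta$.
\item[(ii)] For a random matrix with spectrum $\lambda$, with probability tending to one as $m\to\infty$, we have $\chi\le7\Theta$ and the bound \eqref{eq:finite} holds with $\eps=\mu_s/(56\Theta)$. In particular $\eps_*\ge\mu_s/(56\Theta)$.
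\end{itemize}
\end{theorem}

By Theorem \ref{thm:proj}(iii), the rate in (ii) is at least $1/(224\Theta)$ times the best rate without momentum.

\begin{proof}
For $i\le s$, every $s$-subset of $[r]\setminus\{i\}$ contains an index above $s$. Hence $e_s(\lambda_{-i})\le\tau_se_{s-1}(\lambda_{-i})$, which gives $1-w_i\le\tau_s/\lambda_i$. Therefore
\begin{equation}\label{eq:mass}
\sum_{j>s}w_j=\sum_{i\le s}(1-w_i)\le\Theta^2 .
\end{equation}

(i) The sets obtained from $[s]$ by one exchange have total probability $\Theta^2\,\Pp(\cT=[s])$. Thus
\[
\sum_{j>s}w_j\ge\Pp(\cT\ne[s])\ge\frac{\Theta^2}{1+\Theta^2}\ge\frac{2\Theta^2}3 .
\]
Also $w_j\le1/2$ for $j>s$, by \eqref{eq:mass}. So \eqref{eq:chibounds} gives $\chid^2\ge\Theta^2/(6s)$, and Theorem \ref{thm:proj}(ii) applies.

(ii) We will show that $\chi_\infty\le6\Theta$. This suffices by Lemma \ref{lem:gauss}(i) and Theorem \ref{thm:main}, because \eqref{eq:mass} implies $\mu_s/\Theta\le\sqrt{\mu_s}\le\sqrt{\mu_s/L}$. For the rest of the proof, $P$ stands for $P^\infty$.

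Let $y_i=\Theta$ for $i\le s$ and $y_i=1$ for $i>s$. By Lemma \ref{lem:test}, it is enough to check that $\sum_jn_{ij}y_j\le6\Theta w_iy_i$ for every $i$. For $i\le s$, \eqref{eq:rowsum} and \eqref{eq:mass} bound the left side by $w_i\Theta^2=\Theta w_iy_i$.

Fix $i>s$, and let $\widehat P$ be the principal submatrix of $P$ on the indices above $s$. Then
\begin{equation}\label{eq:tail}
\sum_jn_{ij}y_j\le\Theta w_i+\E\big[(\widehat P^2)_{ii}\big]\le\Theta w_i+\E\big[P_{ii}\|\widehat P\|_2\big].
\end{equation}
Give $(Z,\cT)$ the joint density proportional to $\det(Z_\cT)^2\prod_{j\in\cT}\lambda_j$, with respect to the Gaussian law and counting measure. By Cauchy--Binet, both marginals are the ones defined earlier, and $\Pp(i\in\cT\mid Z)=P_{ii}$; see \eqref{eq:dpp}. The last term of \eqref{eq:tail} is therefore $w_i\,\E[\|\widehat P\|_2\mid i\in\cT]$. It remains to bound this conditional expectation by $5\Theta$.

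Given $i\in\cT$, the probability that $\cT$ contains a second index above $s$ is at most $\Theta^2$, by $c_{ij}\ge0$ and \eqref{eq:mass}. On that event we use $\|\widehat P\|_2\le1$. Otherwise $\cT=J\cup\{i\}$ with $J=[s]\setminus\{l\}$ for some $l\le s$. Condition on such a value of $\cT$.

Let $g_1,\dots,g_r\in\R^s$ be the rThe rows of $Z$ are denoted by $g_1,\dots,g_r$. Let $\nu$ be a unit normal to the span of $(g_a)_{a\in J}$, and let $(u_a)_{a\in J}$ be the dual basis within that span. With $\Gamma_J$ the Gram determinant of $(g_a)_{a\in J}$, we have $\det(Z_\cT)^2=\Gamma_J\,(\nu^\top g_i)^2$. This has two consequences.

First, given $(g_a)_{a\in J}$, express the remaining rows in an orthonormal basis containing $\nu$. Their coordinates are independent, and all are standard normal except $\nu^\top g_i$, which has second moment $3$.

Second, $\|u_a\|_2^2=\Gamma_{J\setminus\{a\}}/\Gamma_J$. The Gram determinant of $k$ independent standard Gaussian vectors in $\R^s$ has mean $s!/(s-k)!$. Under the law weighted by $\Gamma_J$ we therefore have $\E\|u_a\|_2^2=1/2$.

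For $j>s$ write $g_j=\sum_{a\le s}\gamma_{ja}g_a$. With $\xi=\nu^\top g_l$,
\[
\gamma_{jl}=\nu^\top g_j/\xi,\qquad\gamma_{ja}=u_a^\top g_j-\gamma_{jl}\,u_a^\top g_l\quad(a\in J).
\]
The range of $P$ is the graph of the matrix $B$ with entries $B_{ja}=(\lambda_j/\lambda_a)^{1/2}\gamma_{ja}$. Hence $\widehat P=B(I+B^\top B)^{-1}B^\top$ and
\[
\|\widehat P\|_2\le\min\{1,\|B\|_F^2\}\le F_0+\min\{1,F_1/\xi^2\},
\]
where
\[
F_0=2\sum_{j>s}\sum_{a\in J}\frac{\lambda_j}{\lambda_a}(u_a^\top g_j)^2,
\qquad
F_1=\Big(\sum_{j>s}\lambda_j(\nu^\top g_j)^2\Big)\Big(\frac1{\lambda_l}+2\sum_{a\in J}\frac{(u_a^\top g_l)^2}{\lambda_a}\Big).
\]
The two consequences above give $\E F_0\le\Theta^2$ and $\E F_1\le3\Theta^2$. They also show that $\xi$ is standard normal and independent of $F_1$. For any $c\ge0$,
\[
\E\min\{1,c/\xi^2\}\le\frac1{\sqrt{2\pi}}\int_\R\min\{1,c/x^2\}\,dx=\frac{4\sqrt c}{\sqrt{2\pi}} .
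\]
By Jensen's inequality, $\E[\|\widehat P\|_2\mid\cT]\le\Theta^2+3\Theta$ for these values of $\cT$. Altogether $\E[\|\widehat P\|_2\mid i\in\cT]\le2\Theta^2+3\Theta\le5\Theta$.
\end{proof}

\begin{remark}
For $s=1$ there is an explicit example for every spectrum with $r\ge2$. Let the rows of $A$ be the $2^r$ vectors $2^{-r/2}(\pm\sigma_1,\dots,\pm\sigma_r)$. Then $P$ is sign symmetric, $n_{ii}=0$, and $n_{ij}=w_iw_j$ for $i\ne j$. Put $\theta^2=1-w_1$. Separating the first row and column of $K$ from the rest gives $\chi\le\theta+\theta^2\le2\theta$. Since $\mu_1\le\theta^2$, Theorem \ref{thm:main} yields
\[
\eps_*\ge\frac{\mu_1}{16\theta}=\frac1{16}\sqrt{\rho_{A,1}\rho_{A,2}} .
\]
On the other hand, \eqref{eq:chibounds} gives $\chid\ge\theta/2$ for every matrix with this spectrum, so $\eps_*\le8\sqrt{\rho_{A,1}\rho_{A,2}}$ for all of them.
\end{remark}

\subsection{Large blocks}
Put $D=\sum_iw_i(1-w_i)$ as before, and $M=\sum_iw_i(1-w_i)^2$. Both depend only on $\lambda$ and $s$.

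\begin{theorem}\label{thm:law}
The following hold for volume sampling.
\begin{itemize}
\item[(i)] As $M\to\infty$, uniformly over all matrices and block sizes,
\[
\chi\ge\chid\ge(1-o(1))\frac MD,\qquad\text{and hence}\qquad\eps_*\le(4+o(1))\frac{\mu_sD}M .
\]
\item[(ii)] Fix $\kappa\ge1$ and $\delta>0$. As $r\to\infty$, uniformly over $\lambda_1/\lambda_r\le\kappa$ and $\delta\le s/r\le1-\delta$, the limit $\chi_\infty$ of $\chi$ for tall random matrices satisfies
\[
\chi_\infty=(1+o(1))\frac MD .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $D\ge M$, Lemma \ref{lem:hajek} applies. Take $y_i=1-w_i$, so that $\sum_id_iy_i=\sum_iw_iy_i^2=M$. Lemma \ref{lem:vs}(ii) gives
\[
\sum_{i,j}n_{ij}y_iy_j\ge\frac{1-o(1)}D\Big(M^2-\sum_id_i^2y_i^2\Big)\ge(1-o(1))\frac{M^2-M}D .
\]
Divide by $M$ and apply Theorem \ref{thm:proj}(ii).

(ii) For $i<j$, both $w_i/w_j$ and $(1-w_j)/(1-w_i)=e_s(\lambda_{-j})/e_s(\lambda_{-i})$ are at most $\lambda_i/\lambda_j$. The average of the $w_i$ is $s/r$, so every $w_i$ lies in $[\delta/\kappa,1-\delta/\kappa]$. Thus $M\to\infty$ and $M/D\ge\delta/\kappa$. By Lemma \ref{lem:gauss}(i), part (i) and Lemma \ref{lem:vs}(ii) also hold for $P^\infty$. This gives the lower bound.

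By Lemma \ref{lem:test}, $\chi_\infty$ equals the value of $\chid$ for $P^\infty$. The maximum defining it is attained at some $y\ge0$, because $n_{ij}\ge0$. For such $y$, Lemmas \ref{lem:vs}(ii), \ref{lem:hajek} and \ref{lem:gauss}(ii), followed by Cauchy--Schwarz, give
\[
\sum_{i,j}n_{ij}y_iy_j\le\frac{1+o(1)}D\Big(\sum_id_iy_i\Big)^2+\frac{C_\kappa}r\|y\|_2^2
\le\Big((1+o(1))\frac MD+\frac{\kappa C_\kappa}{\delta r}\Big)\sum_iw_iy_i^2 .\qedhere
\]
\end{proof}

\begin{remark}[Sharpness of Theorem \ref{thm:limit}]
Fix rational numbers $\eta,p\in(0,1/4]$, and let $s$ be large with $\eta s$ and $s/p$ integers. Let $\lambda$ take a large value $(1+\eta)s$ times and a small value $s/p$ times. By continuity, their ratio can be chosen so that $w_i=\eta^2p$ for the small values. Then $w_i=1-\eta$ for the large ones. Since $c_{1r}\ge0$,
\[
\frac{\lambda_1}{\lambda_r}=\frac{\Pp(1\in\cT,\ r\notin\cT)}{\Pp(r\in\cT,\ 1\notin\cT)}\le\frac1{w_r(1-w_1)}=\frac1{\eta^3p},
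\]
which does not depend on $s$. We have $M\le2\eta^2s$, $D\ge(1-\eta^2)\eta s$, $\mu_s=\eta^2p$ and $\mu_{2s}\le2p$. Theorem \ref{thm:law}(ii) gives $\chi_\infty<3\eta$ for large $s$. By Theorem \ref{thm:main}, with probability tending to one as $m\to\infty$, a random matrix with this spectrum has
\[
\eps_*\ge\frac{\eta p}{24}\ge\frac1{34}\sqrt{\mu_s\mu_{2s}} .
\]
The gain $\eps_*/\mu_s$ is at least $1/(24\eta)$, which is arbitrarily large.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The best mean-square rate of heavy ball momentum is determined, up to constants, by the extreme eigenvalues of $W$ and the single noise parameter $\chi$. For volume sampling, the gain over the method without momentum ranges from none to the order of $\sqrt{\mu_{2s}/\mu_s}$, and it depends on the left singular vectors as well as on the spectrum.

The results have some limitations. They do not address almost sure rates, inconsistent systems, or parameters that change during the iteration. The statements about random matrices take $m\to\infty$ and do not say how large $m$ must be. The Type I test matrices of \cite{XXZ} have $s=2$ and small $\Theta$, as in Theorem \ref{thm:gap}, but our constants are too loose to certify a gain at the sizes used there. It would be useful to have finite-$m$ versions of Theorems \ref{thm:gap} and \ref{thm:law}, and a way to estimate $\chi$ while the method runs.

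\section{Appendix. Proofs of the lemmas}

\subsection{Proofs of Lemmas \ref{lem:cone}--\ref{lem:scalar}}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
The map $\cG\cN$ is self-adjoint for the inner product $\langle X,\cG^{-1}(Y)\rangle$. So its operator norm is its spectral radius, and its largest eigenvalue is the stated maximum. A linear map that preserves a proper cone has its spectral radius as an eigenvalue \cite[Chapter 1]{BP}. Hence the three numbers agree.

For the last claim, any symmetric $X$ satisfies $-aY\preceq X\preceq aY$ for some $a>0$. Then $-ac^kY\preceq(\cG\cN)^k(X)\preceq ac^kY$ for all $k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Apply Lemma \ref{lem:cone} with $\cG(X)=W^{-1/2}XW^{-1/2}$. It gives
\[
\langle X,\cN(X)\rangle\le c\sum_{i,j}\sqrt{w_iw_j}\,X_{ij}^2\le c\tr(XWX),
\]
so $\chi\le c$.

If $P$ is sign symmetric, then $\cN(\diag y)$ commutes with all diagonal sign matrices and is therefore diagonal. Its entries are $\sum_jn_{ij}y_j$ by definition. For $c>\chid$, the vector $v=(cI-K)^{-1}(1,\dots,1)^\top$ is positive, by its Neumann series, and satisfies $Kv\le cv$. The first claim with $Y=\diag(v_i/\sqrt{w_i})$ gives $\chi\le c$. Let $c$ decrease to $\chid$.
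\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
A real quadratic $\zeta^2-p\zeta+q$ has both roots in the open unit disk exactly when $|q|<1$ and $|p|<1+q$. Rescaling gives \eqref{eq:roots}. Put $c=1+\beta-\omega a$ and $c'=1+\beta-\omega a'$. Expanding shows that
\begin{equation}\label{eq:Qalt}
\omega^2Q_t(a,a')=\frac{t-\beta}{t+\beta}\Big[\frac{(t+\beta)^2}t-cc'\Big]+\frac{\beta t}{t^2-\beta^2}(c-c')^2 .
\end{equation}
This proves both statements about the sign of $Q_t$.

Write $h_k'=h_k(a')$ and $h_k=h_k(a)$. Let $S_0$, $S_1$ and $S_2$ be the sums over $k\ge0$ of $t^{-k}h_kh_k'$, $t^{-k}h_kh_{k-1}'$ and $t^{-k}h_{k-1}h_k'$. They converge absolutely under \eqref{eq:roots}, and the recurrence gives
\begin{gather*}
tS_1=cS_0-\beta S_2,\qquad tS_2=c'S_0-\beta S_1,\\
tS_0=t+(cc'+\beta^2/t)S_0-\beta(cS_1+c'S_2).
\end{gather*}
The first two equations imply
\[
cS_1+c'S_2=\frac12\Big[\frac{(c+c')^2}{t+\beta}+\frac{(c-c')^2}{t-\beta}\Big]S_0 .
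\]
Substitute this into the third and use $(c+c')^2=4cc'+(c-c')^2$. By \eqref{eq:Qalt}, the result is $\omega^2Q_t(a,a')S_0=t$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:vs}--\ref{lem:gauss}}
We use a standard fact about determinantal measures \cite{KT}. Let $F\in\R^{s\times r}$ have full row rank and put $P=F^\dagger F$. Draw a set $\cT$ of $s$ columns with probability $\det(F_{:,\cT})^2/\det(FF^\top)$. Then
\begin{equation}\label{eq:dpp}
\Pp(i\in\cT)=P_{ii},\qquad\Pp(i,j\in\cT)=P_{ii}P_{jj}-P_{ij}^2\quad(i\ne j).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:vs}]
(i) By \cite[Lemma 2.2]{XXZ}, $W$ is diagonal in the basis of right singular vectors, with the stated entries. These are the inclusion probabilities of $\cT$, so they sum to $s$. They are nonincreasing because $w_i-w_j$ is $\lambda_i-\lambda_j$ times a nonnegative number.

(ii) In this basis $A$ becomes $B=U\Lambda^{1/2}$, which has orthogonal columns. Draw $s$ rows $\cS$ and $s$ columns $\cT$ with probability proportional to $\det(B_{\cS,\cT})^2$. By Cauchy--Binet, $\cS$ is volume sampled and $\cT$ has probability proportional to $\prod_{i\in\cT}\lambda_i$. Apply \eqref{eq:dpp} with $F=B_\cS$ and average over $\cS$. For $i\ne j$ this gives
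\[
n_{ij}=\E P_{ij}^2=\E[P_{ii}P_{jj}]-\Pp(i,j\in\cT)=c_{ij}+\operatorname{Cov}(P_{ii},P_{jj}).
\]
Together with $n_{ii}=\Var P_{ii}$, this proves (ii).

(iii) Every $\ell$-subset contains at least $\ell-k$ indices above $k$. As in \cite{GS}, it follows that $(\ell-k)e_\ell(\lambda_{-r})\le\tau_ke_{\ell-1}(\lambda_{-r})$. Now use
\[
\frac1{\mu_\ell}=1+\frac{e_\ell(\lambda_{-r})}{\lambda_re_{\ell-1}(\lambda_{-r})} .
\]
The remaining bounds follow from $e_{\ell-1}(\lambda_{-r})\le e_{\ell-1}(\lambda)$ and
\[
\ell e_\ell(\lambda)=\sum_{|J|=\ell-1}\ \prod_{i\in J}\lambda_i\sum_{j\notin J}\lambda_j\ge\tau_{\ell-1}e_{\ell-1}(\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hajek}]
Rescale $\lambda$ so that the numbers $p_i=\lambda_i/(1+\lambda_i)$ sum to $s$. Then $\cT$ is the set of successes in independent trials with probabilities $p_i$, conditioned on $s$ successes. Put $v=\sum_ip_i(1-p_i)$. An integer mean is a mode of the number of successes \cite{Dar}. So by Chebyshev's inequality, the conditioning event has probability at least $q=3/(16\sqrt v+4)$. Hence $D\le v/q^2$, and $D\to\infty$ forces $v\to\infty$.

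Fix $i\ne j$, and let $b_\ell$ be the probability of $\ell$ successes among the other trials. Let $P_{10}=\Pp(i\in\cT,\ j\notin\cT)$, and define $P_{01},P_{11},P_{00}$ similarly. Then
\[
c_{ij}=P_{10}P_{01}-P_{11}P_{00}=\Delta P_{10}P_{01},\qquad\Delta=1-\frac{b_sb_{s-2}}{b_{s-1}^2} .
\]
Newton's inequalities give $\Delta\ge0$.

Let $\varphi$ be the characteristic function of the number of those successes minus $s-1$. This variable has mean in $[-1,1]$ and variance in $[v-\frac12,v]$. Along any sequence with $v\to\infty$, we therefore have $\varphi(x/\sqrt v)\to e^{-x^2/2}$. Also $|\varphi(x/\sqrt v)|\le e^{-x^2/\pi^2}$ for $|x|\le\pi\sqrt v$ and $v\ge1$. By Fourier inversion, with integrals over $[-\pi,\pi]$,
\[
\Delta=\frac{\iint\varphi(x)\varphi(x')\big(1-\cos(x-x')\big)\,dx\,dx'}{\big(\int\varphi(x)\,dx\big)^2} .
\]
Dominated convergence gives $v\Delta\to1$.

Next, $w_i(1-w_j)=P_{10}-c_{ij}$ lies between $(1-\Delta)P_{10}$ and $P_{10}$, and the same holds with $i$ and $j$ exchanged. So $c_{ij}=(1+o(1))d_id_j/v$ uniformly. Since $|\cT|$ is constant, $\sum_{j\ne i}c_{ij}=d_i$. Summing over $j$ therefore gives $v=(1+o(1))D$.
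\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
(i) Changing the sign of a row of $Z$ preserves its law, which gives sign symmetry. Realize $U=G(G^\top G)^{-1/2}$, where $G$ consists of the first $m$ vectors of a sequence of independent standard Gaussian rows. Up to a scalar, $U\Lambda^{1/2}$ equals $G\Lambda^{1/2}B_m$, where
\[
B_m=\Lambda^{-1/2}(G^\top G/m)^{-1/2}\Lambda^{1/2}\to I\quad\text{almost surely}.
\]
Replacing $B_m$ by $I$ changes each sampling weight by a factor $1+o(1)$ and each projector by $o(1)$, uniformly over the blocks. After this replacement, each moment of $P$ is a ratio of two U-statistics of order $s$. Their kernels are bounded by the integrable function $\det(G_\cS\Lambda G_\cS^\top)$. The strong law for U-statistics gives convergence to the corresponding moment of $P^\infty$. The matrix $W$ does not depend on $m$, and $\chi$ is continuous in the second moments.

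(ii) The range of a standard Gaussian matrix $Z$ is uniformly distributed and independent of $Z^\top Z$. So $P^\infty$ has the law of $FF^\dagger$, where $F=\Lambda^{1/2}E$ and $E$ consists of the first $s$ columns of a random element of $SO(r)$. That element has density $\psi$ with respect to Haar measure, where $\psi$ is proportional to $e^g$ and $g=\log\det(F^\top F)$.

Put $f=\tr(\diag(y)FF^\dagger)$. We have
\[
dg=2\tr(F^\dagger dF),\qquad d(FF^\dagger)=(I-FF^\dagger)\,dF\,F^\dagger+\big((I-FF^\dagger)\,dF\,F^\dagger\big)^\top .
\]
In the Frobenius metric, the gradients of $f$ and $g$ therefore have norms at most $2\sqrt\kappa\|y\|_2$ and $2\sqrt{\kappa s}$.

Let $\E_0$ denote the Haar average. By concentration on $SO(r)$ \cite[Chapter 5]{Mec}, a function $h$ whose gradient has norm at most $\ell$ satisfies $\E_0e^{x(h-\E_0h)}\le e^{Cx^2\ell^2/r}$ for all real $x$, with $C$ an absolute constant. Together with Jensen's inequality, this gives
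\[
\E_0\psi^2\le\E_0e^{2(g-\E_0g)}\le e^{16C\kappa},
\qquad
\big(\E_0(f-\E_0f)^4\big)^{1/2}\le\frac{C'\kappa\|y\|_2^2}r ,
\]
with $C'$ absolute. The variance in question is at most $\E_0[\psi(f-\E_0f)^2]$, and Cauchy--Schwarz completes the proof.
\end{proof}

\end{document}
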